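\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\starM}{\star_M}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\init}{in}
\DeclareMathOperator{\Rem}{Rem}

\title{Symmetric Sums of Squares, Low-Rank Perturbations, and Small Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Symmetry in sums of squares programs is usually exploited by block diagonalization. For symmetric polynomials of degree $2d$, this leaves blocks of order $\exp(\Omega(d^{2/3}))$, although the input has only $\exp(O(\sqrt d))$ coefficients. We show that superpolynomially smaller programs are at least as strong. In any number of variables, a program of size $\exp(O(d^{3/5}\log d))$ accepts every symmetric sum of squares and only nonnegative polynomials. For power mean inequalities, which hold in all numbers of variables at once, the optimal size is $\exp(\Theta(\sqrt d))$, a polynomial in the number of coefficients. For a fixed finite group, we show that the asymptotically optimal total size is determined by the group's order and $2$-rank.
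\end{abstract}

\maketitle

\section{Introduction}

Polynomial inequalities with a large symmetry group arise in combinatorics, discrete geometry, and probability. They are often proved by using semidefinite programming to find a sum of squares (SOS) decomposition. Since the work of Gatermann and Parrilo \cite{GP}, the symmetry has been exploited through a change of basis. The Gram matrix splits into one block for each irreducible representation, and the order of the block is the multiplicity of that representation; see \cite{MRV} for a survey.

Dunbar and Newman \cite{DN} recently expressed this reduction through the $\starM$-product of third order tensors. The change of basis is a matrix $M$ acting along tubes, and the blocks are the frontal slices of a transformed tensor. They ask which bases are good choices, and their results show the limits of a fixed basis. No $M$ makes all tubal multiplications equivariant for a faithful action of a nonabelian group \cite[Corollary 4.4]{DN}. Their description of invariant SOS polynomials covers quadratic forms, and it fails once an irreducible representation is repeated \cite[Theorem 5.2, Example 5.2]{DN}.

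In higher degree, the multiplicities dominate the cost. For the symmetric group, they grow faster than any power of the number of coefficients of the polynomial being tested. This raises the question of whether the cost belongs to the problem or to the method. How small can a semidefinite program be if it accepts every invariant sum of squares and accepts only nonnegative polynomials?

\subsection{Our Contributions}
We show that the multiplicities can be avoided by letting the transform depend on the point at which the polynomial is evaluated. The program itself does not depend on that point. The main results are the following.

\begin{itemize}
\item For symmetric polynomials of degree $2d$ in any number of variables, we construct an $M$-semidefinite program of size $\exp(O(d^{3/5}\log d))$ that is at least as strong as the SOS relaxation (Theorem \ref{thm:sym}). For $n\ge d^{2/3}$ variables, block diagonalization has size $\exp(\Omega(d^{2/3}))$, so the new size is the old size raised to the power $o(1)$.

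\item For inequalities between power means that are SOS in every number of variables, we construct a program whose size is \emph{polynomial} in the number of coefficients, and which can be written down in polynomial time. Its size $\exp(O(\sqrt d))$ is optimal up to the constant in the exponent (Theorem \ref{thm:means}).

\item For a fixed finite group $G$ and $d\to\infty$, the optimal total size is asymptotic to $2^r\binom{n+d}{n}/|G|$, where $2^r$ is the largest order of an elementary abelian $2$-subgroup. It is attained with tubes of length $2^r$ (Theorem \ref{thm:group}).
\end{itemize}

The first result falls short of our lower bound, which is $\exp(\Omega(\sqrt d))$. All three results are asymptotic, and we make no claim that the first two save work in small degree.

\subsection{Related Work}
Block diagonalization for symmetric polynomials is developed in \cite{RTAL,BR,DR}, where the block sizes are shown to stabilize as the number of variables grows. To our knowledge, these are the smallest previously known programs that capture all symmetric sums of squares. The degree principle \cite{Tim} reduces nonnegativity to problems in about $d$ variables, but their Gram matrices have order exponential in $d$. The limit cones for power means are studied in \cite{BR,AB}. Tensor formulations of SOS programs for the $t$-product appear in \cite{ZHH}. In \cite{OSV}, restricting first to an invariant ring gives smaller blocks than \cite{GP} for certain Hermitian sums of squares.

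Averkov \cite{Ave} proved that, without symmetry, no cone between the SOS cone and the nonnegative cone can be described with blocks smaller than the standard Gram matrix. We use the same notion of an intermediate cone. Our lower bound combines his use of prescribed zeros with a count of vanishing orders, which is related to the chains of faces in \cite{Sau}. It rests on the factorization theorem of \cite{GPT}, with factors chosen semialgebraically in the spirit of \cite{Sch}.

The constructions use the classical inverse eigenvalue problem for rank one updates. The recursion in Section \ref{sec:means} is modeled on the fast Fourier transform and on divide and conquer eigensolvers \cite{Cup}. Section \ref{sec:group} uses Br\"ocker's theorem on orbit spaces \cite{Bro,MRS} and the gradient Gram matrices of Procesi and Schwarz \cite{PS}.

\subsection{Organization}
Section \ref{sec:notation} collects definitions and standard facts, and Section \ref{sec:lower} proves the lower bounds. Sections \ref{sec:sym}, \ref{sec:means}, and \ref{sec:group} treat symmetric polynomials, power means, and fixed groups, respectively. Section \ref{sec:conclusion} lists what remains open.

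\section{Notation and Background}\label{sec:notation}

Let $G$ be a finite group of orthogonal $n\times n$ matrices, and let $\cR(f)=|G|^{-1}\sum_{g\in G}f\circ g$ be its Reynolds operator. We write $I^G_d$ for the space of invariant polynomials of degree at most $d$. The cones of SOS and of nonnegative elements of $I^G_{2d}$ are $\Sigma^G_{2d}$ and $P^G_{2d}$. For a finite dimensional space $E$ of polynomials, $\Sigma E^2$ is the cone of sums of squares of elements of $E$. It is a linear image of the cone $\bbS^{\dim E}_+$ of positive semidefinite (PSD) Gram matrices. We set $[m]=\{1,\dots,m\}$.

\subsection{Certifying Cones and Their Lifts}

\begin{defn}[Certifying cone, lift]
A convex cone $K$ is \emph{certifying} for $(G,2d)$ if $\Sigma^G_{2d}\subseteq K\subseteq P^G_{2d}$. A cone has a \emph{lift with blocks} $n_1,\dots,n_\ell$ if it is a linear image of the intersection of $\bbS^{n_1}_+\times\dots\times\bbS^{n_\ell}_+$ with a linear subspace. The \emph{size} of the lift is $\sum_j n_j$.
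\end{defn}

If $K$ is certifying and $f\in I^G_{2d}$, then $\sup\{a\mid f-a\in K\}$ is a lower bound on $\inf f$ that is at least as good as the SOS bound.

Let $M$ be any orthogonal $\ell\times\ell$ matrix. A symmetric $m\times m\times\ell$ tensor is $\starM$-PSD exactly when applying $M$ to its tubes yields PSD frontal slices \cite[Proposition 3.3]{DN}. Hence a lift with at most $\ell$ blocks, each of order at most $m$, is an $M$-semidefinite program in a tensor of this format. We call it an \emph{$M$-lift of format $m\times m\times\ell$}.

\subsection{Symmetric Polynomials}
Consider $L$ families of variables, each containing one variable of every weight $1,2,\dots$. The number of monomials of weight at most $d$ is at most
\begin{equation}\label{eq:count}
\inf_{y>0}\ e^{yd}\prod_{j\ge1}(1-e^{-yj})^{-L}\le\inf_{y>0}\exp\Big(yd+\frac{L\pi^2}{6y}\Big)\le\exp\big(3\sqrt{Ld}\big).
\end{equation}
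For $L=1$ it is $\exp(\Theta(\sqrt d))$ by the Hardy--Ramanujan formula. In particular, $\dim I_d^{S_n}=\exp(\Theta(\sqrt d))$ for $n\ge d$.

For a partition $\lambda$ of $n$, let $S_\lambda=S_{\lambda_1}\times S_{\lambda_2}\times\cdots$, and call the variables permuted by $S_{\lambda_i}$ the $i$-th \emph{row}. Call $\lambda$ \emph{admissible} if $\sum_i(i-1)\lambda_i\le d$. An admissible $\lambda$ is determined by the partition $(\lambda_2,\lambda_3,\dots)$ of size at most $d$, so there are at most $e^{3\sqrt d}$ of them.

We use three standard facts about the real Specht module $V_\lambda$; see \cite[Chapter I]{Mac}. It is absolutely irreducible, it contains a nonzero $S_\lambda$-fixed vector, and it occurs among the polynomials of degree at most $d$ only if $\lambda$ is admissible. The next lemma is a form of the usual symmetry reduction \cite{GP,BR}.

\begin{lemma}\label{lem:rows}
Every $f\in\Sigma^{S_n}_{2d}$ is a sum of terms $\cR(h^2)$, where $\deg h\le d$ and $h$ is $S_\lambda$-invariant for some admissible $\lambda$.
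\end{lemma}

\begin{proof}
Since $f=\cR(f)$, it suffices to treat $f=\cR(g^2)$ with $\deg g\le d$. By Schur's Lemma, distinct isotypic components are orthogonal for the invariant bilinear map $(g,g')\mapsto\cR(gg')$. So we may assume that $g$ lies in one component $V_\lambda\otimes N$. There the map has the form $(v\otimes a,v'\otimes a')\mapsto\langle v,v'\rangle B(a,a')$, for an invariant inner product on $V_\lambda$. Write $g=\sum_i v_i\otimes a_i$ with the $v_i$ orthonormal, and let $w$ be an $S_\lambda$-fixed unit vector. Then $\cR(g^2)=\sum_iB(a_i,a_i)=\sum_i\cR((w\otimes a_i)^2)$.
\end{proof}

\subsection{Rank One Updates}

\begin{lemma}[Converse of interlacing]\label{lem:interlace}
If $c_1\le z_1\le c_2\le\dots\le c_m\le z_m$, then there is $u\in\bbR^m$ such that $\diag(c)+uu^\top$ has eigenvalues $z_1,\dots,z_m$.
\end{lemma}

\begin{proof}
If the inequalities are strict, then $\prod_i(t-z_i)/\prod_i(t-c_i)$ has negative residues. It therefore equals $1-\sum_iu_i^2/(t-c_i)$ for some real $u$, and this is $\det(tI-\diag(c)-uu^\top)/\prod_i(t-c_i)$. The general case follows by taking limits, since $\|u\|^2=\sum_i(z_i-c_i)$ stays bounded.
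\end{proof}

We also need the telescoping identities, valid for all square matrices $X$ and $C$ of the same order:
\begin{equation}\label{eq:telescope}
X^\beta-C^\beta=\sum_{a+b=\beta-1}X^b(X-C)C^a=\sum_{a+b=\beta-1}C^a(X-C)X^b .
\end{equation}

\section{Lower Bounds}\label{sec:lower}

In this section, we first measure the cost of block diagonalization. We then prove a bound that applies to every lift of every certifying cone.

\subsection{The Size of the Block Diagonalization}

\begin{proposition}\label{prop:GP}
Let $m_\lambda$ be the multiplicity of $V_\lambda$ in the polynomials of degree at most $d$. If $n\ge d^{2/3}$, then $\max_\lambda m_\lambda\ge\exp(\Omega(d^{2/3}))$.
\end{proposition}

\begin{proof}
Since $S_n$ permutes the monomials, $\sum_\lambda m_\lambda^2$ is the number of orbits on pairs of monomials of degree at most $d$. Let $w=\lfloor d^{1/3}\rfloor$. A subset $\{(a_1,b_1),\dots,(a_k,b_k)\}$ of $[w]^2$ gives the pair $(\prod_ix_i^{a_i},\prod_ix_i^{b_i})$, whose degrees are at most $w^3\le d$. Different subsets give different orbits. Hence $\max_\lambda m_\lambda^2\ge2^{w^2}e^{-3\sqrt d}$.
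\end{proof}

\subsection{A Bound for Arbitrary Lifts}
Order exponent vectors lexicographically, starting from the last coordinate. For $f\ne0$, let $\init(f)$ be the least exponent occurring in $f$. Then $\init(fg)=\init(f)+\init(g)$ and $\init(\sum_ih_i^2)=2\min_i\init(h_i)$. On an $m$-dimensional space $W$, the map $\init$ takes exactly $m$ values. We denote this set of values by $\init(W)$.

\begin{lemma}\label{lem:lower}
Let $K$ be a cone of nonnegative polynomials of degree at most $2d$, having a lift with blocks $n_1,\dots,n_\ell$. Let $W$ be a space of polynomials of dimension $m\ge1$, and let $u_1,\dots,u_s$ be nonzero polynomials with $u_iq^2\in K$ for all $q\in W$. If the $sm$ vectors $\init(u_i)+2\alpha$, for $i\in[s]$ and $\alpha\in\init(W)$, are distinct, then
\[
\sum_{j\,:\,n_j\ge m}n_j\ge sm.
\]
\end{lemma}

\begin{proof}
Let $\gamma(\tau)$ be the curve with coordinates $\tau^{(2d+1)^{i-1}}$ for $i\in[n]$. If $\deg f\le2d$, the order of $f\circ\gamma$ at $0$ is the integer whose digits in base $2d+1$ are $\init(f)$.

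\emph{Factorization.} Write $K=\pi(\mathcal S\cap\mathcal L)$, where $\mathcal S=\prod_j\bbS^{n_j}_+$ and $\mathcal L$ is a subspace. Replacing $\mathcal S$ by a face can only decrease the $n_j$, so we may assume that $\mathcal L$ meets the interior of $\mathcal S$. The dual cone of $\mathcal S\cap\mathcal L$ is then $\mathcal S+\mathcal L^\perp$. Thus there are PSD matrices $A_j(\tau)$ with $\pi(Y)(\gamma(\tau))=\sum_j\langle A_j(\tau),Y_j\rangle$ for all $Y\in\mathcal L$. Choose them semialgebraically. On some interval $(0,\varepsilon)$, each $A_j(\tau)^{1/2}$ is then given by a convergent Puiseux series.

Let $E_j$ be the space of vector-valued functions $\tau\mapsto A_j(\tau)^{1/2}b$ on $(0,\varepsilon)$, for $b\in\bbR^{n_j}$. For every $f\in K$, the function $f\circ\gamma$ is a sum of terms $\|e\|^2$, with each $e$ in some $E_j$. Let $\mathcal C$ be the cone of such sums that use only indices with $n_j\ge m$. This cone is closed, because it is the image of a product of PSD cones of orders $\dim E_j$ under a linear map that annihilates no nonzero element of the product.

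\emph{Removing the small blocks.} Fix $u\in\{u_1,\dots,u_s\}$. The set $Z=\{q\in W\mid(uq^2)\circ\gamma\in\mathcal C\}$ is closed and stable under scaling. Choose a basis $q_1,\dots,q_m$ of $W$ with $\init(q_1)<\dots<\init(q_m)$. For $\tau_1,\dots,\tau_{m-1}\in(0,\varepsilon)$ and $k\in[m]$, define
\[
D_k=\det\big[\,q_a(\gamma(\tau_k))\ \ \cdots\ \ q_a(\gamma(\tau_{m-1}))\ \ \ q_a\,\big]_{a=k,\dots,m}\in W .
\]
A nonzero element of $E_j$ has finitely many zeros. Choosing $\tau_1,\tau_2,\dots$ in turn, each outside a finite set, we can make each new vanishing condition lower the dimension until it reaches zero. So for a dense set of tuples, no nonzero element of an $E_j$ with $n_j<m$ vanishes at all of $\tau_1,\dots,\tau_{m-1}$. The function $(uD_1^2)\circ\gamma$ vanishes at these points, and hence so does each of its terms $\|e\|^2$. It follows that $D_1\in Z$ for a dense set of tuples, and then for all tuples.

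\emph{Counting orders.} We have $D_{k+1}=\lim_{\tau_k\to0}D_k/q_k(\gamma(\tau_k))$, so every $D_k$ lies in $Z$. The functions $q_{k+1}\circ\gamma,\dots,q_m\circ\gamma$ are linearly independent, so the coefficient of $q_k$ in $D_k$ is nonzero for some tuple. For that tuple, $\init(D_k)=\init(q_k)$. Varying $u$ and $k$, we obtain elements of $\mathcal C$ with $sm$ distinct orders at $0$. The order of $\sum\|e\|^2$ is twice the least order of an $e$ in the sum, and at most $n_j$ orders occur in $E_j$. The inequality follows.
\end{proof}

Taking $s=1$ and $u_1=1$ gives the following, which for the trivial group is \cite[Corollary 3]{Ave}.

\begin{corollary}\label{cor:lower}
If a cone $K\subseteq P^G_{2d}$ contains $q^2$ for every $q\in I^G_d$, then each lift of $K$ has a block of order at least $\dim I^G_d$.
\end{corollary}

\section{Small $M$-Semidefinite Programs for Symmetric Polynomials}\label{sec:sym}

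For a point $z$ and an orthogonal matrix $M$, the matrix $X=M^\top\diag(z)M$ represents $\starM$-multiplication by a tube \cite[Section 2]{DN}. We choose $M$, depending on $z$, so that $X$ is a low-rank perturbation of a diagonal matrix with few distinct entries. A sum of squares over the orbit of $z$ is then rewritten as a sum of squares of combinations of determinants. In a nonzero determinant, only a few rows can come from the perturbation.

\subsection{Orbit Sums Through Determinants}
Fix positive integers $k$ and $s$, and put $B=\lceil k/s\rceil$. Let $c=(c_1,\dots,c_B)$ be a vector of indeterminates and $U$ a $k\times s$ matrix of indeterminates. Define
\begin{equation}\label{eq:X}
C=\diag\big(c_{\lceil i/s\rceil}\big)_{i\in[k]}\qquad\text{and}\qquad X=C+UU^\top.
\end{equation}

\begin{lemma}\label{lem:spectrum}
Every $z\in\bbR^k$ is the list of eigenvalues of $X$ for some real $c$ and $U$.
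\end{lemma}

\begin{proof}
Assume $z_1\le\dots\le z_k$ and put $c_b=z_{(b-1)s+1}$. Fix $j\in[s]$ and consider the indices $j,s+j,2s+j,\dots$ in $[k]$. On these indices $C$ has entries $c_1,c_2,\dots$, and $c_1\le z_j\le c_2\le z_{s+j}\le\cdots$. Let the $j$-th column of $U$ be the vector from Lemma \ref{lem:interlace} on these indices, and zero elsewhere. Then $X$ is a direct sum of matrices whose eigenvalues together are $z_1,\dots,z_k$.
\end{proof}

Let $\Omega=\sum_{\sigma\in S_k}\sgn(\sigma)\,e_{\sigma(1)}\otimes\dots\otimes e_{\sigma(k)}$. For a polynomial $h=\sum_\beta h_\beta z^\beta$ in $k$ variables, define
\[
\Psi(h)=\sum_\beta h_\beta\,\big(X^{\beta_1}\otimes\dots\otimes X^{\beta_k}\big)\,\Omega .
\]
This is a vector of polynomials in $(c,U)$ that depends linearly on $h$.

\begin{proposition}\label{prop:det}
Let $d$ and $T$ be positive integers.
\begin{enumerate}
\item If $c$ and $U$ are real and $X$ has eigenvalues $z$, then $\|\Psi(h)\|^2=\sum_{\sigma\in S_k}h(z_{\sigma(1)},\dots,z_{\sigma(k)})^2$.
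\item The coordinates of all the vectors $\Psi(h)$ with $\deg h\le d$ lie in one space $\mathcal F$ of polynomials, with
\[
\dim\mathcal F\le(d+1)^B\,(dk^2+1)^{sT+d/T}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), write $X=M^\top\diag(z)M$ with $M$ orthogonal. Since $M^{\otimes k}\Omega=\pm\Omega$, we have
\[
M^{\otimes k}\Psi(h)=\pm\sum_{\sigma}\sgn(\sigma)\,h(z_{\sigma(1)},\dots,z_{\sigma(k)})\,e_{\sigma(1)}\otimes\dots\otimes e_{\sigma(k)} .
\]
Taking norms proves the claim.

For (2), it suffices to consider $h=z^\beta$ with $|\beta|\le d$. The coordinate of $\Psi(z^\beta)$ indexed by $(j_1,\dots,j_k)$ is the determinant whose $i$-th row is row $j_i$ of $X^{\beta_i}$. Write $X^b=C^b+N_b$ and expand the determinant multilinearly. In each resulting determinant, the $i$-th row comes either from $C^{\beta_i}$ or from $N_{\beta_i}$. Call a row of the second kind \emph{perturbed}.

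By \eqref{eq:telescope}, all rows of $N_0,\dots,N_T$ lie in the span, over $\bbR(c,U)$, of the $sT$ rows of the matrices $U^\top C^a$ with $0\le a<T$. Hence a nonzero determinant has at most $sT$ perturbed rows with $\beta_i\le T$. At most $d/T$ indices have $\beta_i>T$. A nonzero determinant therefore has at most $sT+d/T$ perturbed rows in total.

Let $\mathcal F$ be spanned by the products of a monomial in $c$ of degree at most $d$ with at most $sT+d/T$ entries of $N_1,\dots,N_d$. By the Leibniz formula, $\mathcal F$ contains each of these determinants. There are at most $(d+1)^B$ such monomials and $dk^2$ such entries, which gives the bound.
\end{proof}

\subsection{The Certifying Cone}
Proposition \ref{prop:det} is efficient when $k$ is small compared with $d$. We arrange this by treating the longest rows of $\lambda$ through their own symmetric functions.

\begin{theorem}\label{thm:sym}
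Let $n\ge1$, $d\ge2$, and $L=\lceil d^{1/5}\rceil$. There is a cone $K$ with $\Sigma^{S_n}_{2d}\subseteq K\subseteq P^{S_n}_{2d}$ that has an $M$-lift of format $m\times m\times\ell$, where
\[
m\le(d+1)^{10L^3}\qquad\text{and}\qquad\ell\le e^{3\sqrt d}.
\]
Its size is $\exp(O(d^{3/5}\log d))$, uniformly in $n$. For $n\ge d$, every lift of a certifying cone has size at least $\exp(\Omega(\sqrt d))$.
\end{theorem}

\begin{proof}
The last statement is Corollary \ref{cor:lower}.

Fix an admissible $\lambda$. Write $x=(y,z)$, where $y$ consists of the first $L$ rows and $z$ of the remaining $k$ variables. Admissibility gives $k\le d/L\le L^4$. Apply Proposition \ref{prop:det} with $s=L$ and $T=L^2$. Then $B\le L^3$, $sT+d/T\le2L^3$, and $dk^2+1\le(d+1)^3$, so $\dim\mathcal F\le(d+1)^{7L^3}$. If $k=0$, take $\mathcal F=\bbR$.

Let $H=S_{\lambda_1}\times\dots\times S_{\lambda_L}$, and let $\mathcal Y$ be the space of $H$-invariant polynomials in $y$ of degree at most $d$. These are polynomials in the elementary symmetric functions of $L$ rows. By \eqref{eq:count}, $\dim\mathcal Y\le e^{3L^3}\le(d+1)^{3L^3}$. Thus $E_\lambda=\mathcal Y\otimes\mathcal F$ is a space of polynomials in $(y,c,U)$ of dimension at most $(d+1)^{10L^3}$.

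If $F(y,z)$ is symmetric in $z$, let $F(y,X)$ denote the polynomial in $(y,c,U)$ obtained by evaluating $z$ at the eigenvalues of the matrix \eqref{eq:X}. By Lemma \ref{lem:spectrum}, the map $F\mapsto F(y,X)$ is injective, and $F$ is nonnegative whenever $F(y,X)$ is. Define
\[
K_\lambda=\big\{\cR(F)\ \big|\ F\in I_{2d}^{H\times S_k},\ \ F(y,X)\in\Sigma E_\lambda^2\big\},\qquad K=\sum_{\lambda\text{ admissible}}K_\lambda,
\]
where $\cR$ is the Reynolds operator of $S_n$. Each $K_\lambda$ is contained in $P^{S_n}_{2d}$ and has a lift with one block of order $\dim E_\lambda$. So $K$ has an $M$-lift of the stated format.

By Lemma \ref{lem:rows}, it remains to show that $\cR(h^2)\in K_\lambda$ when $h$ is $S_\lambda$-invariant and $\deg h\le d$. Write $h=\sum_\beta h_\beta(y)z^\beta$, so that $h_\beta\in\mathcal Y$. Put $F=\sum_{\sigma\in S_k}h(y,\sigma z)^2\in I_{2d}^{H\times S_k}$. By Proposition \ref{prop:det},
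\[
F(y,X)=\Big\|\sum_\beta h_\beta(y)\,\Psi(z^\beta)\Big\|^2\in\Sigma E_\lambda^2 .
\]
Since $\cR(F)=k!\,\cR(h^2)$, the proof is complete.
\end{proof}

\begin{remark}
If $G\supseteq S_n$, then $K\cap I^G_{2d}$ is certifying for $(G,2d)$. The upper bound therefore also holds for even symmetric polynomials.
\end{remark}

\section{Polynomial Size Programs for Power Mean Inequalities}\label{sec:means}

We now consider inequalities that hold in every number of variables. Give the variable $p_j$ weight $j$, and set $p_0=1$. For $f\in\bbR[p_1,p_2,\dots]$, let $f^{(n)}$ be the result of substituting the power means $p_j=\frac1n\sum_{i=1}^nx_i^j$. As in \cite{BR,AB}, we consider the cones
\[
\mathfrak S_{2d}=\{f\mid f^{(n)}\text{ is SOS for all }n\}\qquad\text{and}\qquad\mathfrak P_{2d}=\{f\mid f^{(n)}\ge0\text{ for all }n\},
\]
where $f$ ranges over polynomials of weight at most $2d$. Such a polynomial has $D=\exp(\Theta(\sqrt d))$ coefficients.

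Let $\mathcal M$ be the set of probability measures on $\bbR$ with infinite compact support, and let $p(\mu)$ be the moment sequence of $\mu$. Every vector of power means is a limit of such moments, and the first $n$ power means in $n$ variables are algebraically independent. Hence a polynomial $f$ with $f(p(\mu))\ge0$ on $\mathcal M$ has $f^{(n)}\ge0$ for all $n$, and one with $f(p(\mu))=0$ on $\mathcal M$ is zero.

\subsection{Independent Samples}
Let $\mathcal V$ be the space of polynomials $g=\sum_\beta g_\beta(p)\,t_1^{\beta_1}\cdots t_d^{\beta_d}$ in which $g_\beta$ has weight at most $d-|\beta|$. Define
\[
\mathbb E(g^2)=\sum_{\beta,\beta'}g_\beta\,g_{\beta'}\prod_{l=1}^dp_{\beta_l+\beta'_l}.
\]
Its value at $p(\mu)$ is $\int g(t,p(\mu))^2\,d\mu^{\otimes d}(t)$. The next lemma is close to the description of the limit cone in \cite{AB}.

\begin{lemma}\label{lem:limit}
Every $f\in\mathfrak S_{2d}$ is a finite sum of terms $\mathbb E(g^2)$ with $g\in\mathcal V$.
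\end{lemma}

\begin{proof}
Let $n\ge2d$ and apply Lemma \ref{lem:rows} to $f^{(n)}$. Admissible partitions have $\lambda_1\ge n-d$. After relabeling, each $h$ is therefore symmetric in $x_{d+1},\dots,x_n$, and so it is an element of $\mathcal V$ evaluated at $x_1,\dots,x_d$ and the power means. By inclusion--exclusion,
\[
\cR\big(x_1^{\beta_1}\cdots x_d^{\beta_d}\big)=p_{\beta_1}\cdots p_{\beta_d}+O(1/n)
\]
coefficientwise, as a polynomial in the power means. Thus $f=\Phi_n(Q_n)$ for PSD Gram matrices $Q_n$ on $\mathcal V$, where the linear maps $\Phi_n$ converge to the map $\Phi$ induced by $\mathbb E$.

If $\mathbb E(g^2)=0$, then $g(\,\cdot\,,p(\mu))=0$ for all $\mu\in\mathcal M$, so $g=0$. Since each $\mathbb E(g^2)$ is nonnegative on $\mathcal M$, it follows that $\Phi$ annihilates no nonzero PSD matrix. The sequence $Q_n$ is therefore bounded: otherwise $\Phi$ would annihilate a limit point of $Q_n/\|Q_n\|$. Any limit point $Q$ of the $Q_n$ satisfies $f=\Phi(Q)$.
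\end{proof}

\subsection{A Recursive Square Root of Hankel Matrices}
To write $\mathbb E(g^2)$ as a sum of squares, we need a square root of the Hankel matrix $(p_{a+b})$ whose entries have few linearly independent products. We build one by repeatedly halving the number of atoms of a measure. Polynomials in $t$ are identified with their coefficient vectors.

\begin{proposition}\label{prop:fft}
For each $j\ge0$, there is a $2^j\times2^j$ matrix $\Lambda_j$ of integer polynomials in groups of variables $\theta_0,\dots,\theta_j$ with the following properties.
\begin{enumerate}
\item The group $\theta_i$ has at most $4\cdot2^i$ variables, and each entry has degree at most $4$ in $\theta_i$.
\item For every positive measure $\nu$ supported on exactly $2^j$ points, there are real values of the variables such that $\|\Lambda_j\varphi\|^2=\int\varphi^2\,d\nu$ whenever $\deg\varphi<2^j$.
\end{enumerate}
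\end{proposition}

\begin{proof}
Take $\Lambda_0=(\theta_0)$. Suppose that $\Lambda_j$ is constructed, let $m=2^j$, and let $\nu$ have atoms $c_1<z_1<\dots<c_m<z_m$. Let $\nu'$ be its restriction to the $c_i$, and put $C=\diag(c)$. By Lemma \ref{lem:interlace}, some $X=C+uu^\top$ has eigenvalues $z_i$. With orthonormal eigenvectors $v_i$ of $X$, set $w=\sum_i\nu(z_i)^{1/2}v_i$. Then
\[
\int\varphi^2\,d\nu=\int\varphi^2\,d\nu'+\|\varphi(X)w\|^2 .
\]

Let $\tilde u$ and $\tilde w$ be the polynomials of degree less than $m$ with $\nu(c_i)^{1/2}\tilde u(c_i)=u_i$ and $\nu(c_i)^{1/2}\tilde w(c_i)=w_i$. Put $\eta_b=u^\top X^bw$. On polynomials of degree less than $2m$, define the linear map
\[
S(t^\beta)=t^\beta\,\tilde w(t)+\tilde u(t)\sum_{a+b=\beta-1}\eta_b\,t^a .
\]
By \eqref{eq:telescope}, the $i$-th coordinate of $\varphi(X)w$ is $\nu(c_i)^{1/2}(S\varphi)(c_i)$. Hence $\|\varphi(X)w\|^2=\int(S\varphi)^2\,d\nu'$, and $\deg S\varphi<3m$.

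Next we reduce modulo $P=\prod_i(t-c_i)$, which does not change integrals against $\nu'$. If $h_l$ is the complete symmetric polynomial of degree $l$ in the $c_i$, the remainder is
\[
\Rem(t^\beta)=t^\beta-P(t)\sum_{l=0}^{\beta-m}h_l\,t^{\beta-m-l}.
\]
Now regard the coefficients of $\tilde u$ and $\tilde w$, the nonleading coefficients of $P$, and the numbers $\eta_l,h_l$ with $0\le l<2m$ as independent variables. They form a group $\theta_{j+1}$ of $7m\le4\cdot2^{j+1}$ variables, in which $S$ and $\Rem$ have degree at most $2$. In $\Rem$ we keep only the coefficients of $1,\dots,t^{m-1}$, as the others vanish at the intended values. The matrix
\[
\Lambda_{j+1}=\begin{bmatrix}\Lambda_j\Rem\\ \Lambda_j\Rem S\end{bmatrix}
\]
has both properties, where $\theta_0,\dots,\theta_j$ take the values belonging to $\nu'$.
\end{proof}

Both halves of $\Lambda_{j+1}$ use the \emph{same} measure $\nu'$. This is why the number of variables halves from one level to the next.

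\subsection{The Certifying Cone}

\begin{theorem}\label{thm:means}
There is a cone $K$ with $\mathfrak S_{2d}\subseteq K\subseteq\mathfrak P_{2d}$ that has a lift of size $\exp(O(\sqrt d))=D^{O(1)}$. A semidefinite program for $K$ with integer data can be written down in time $D^{O(1)}$. Conversely, every lift of a cone between $\mathfrak S_{2d}$ and $\mathfrak P_{2d}$ has size at least $\exp(\Omega(\sqrt d))$.
\end{theorem}

\begin{proof}
The cone $\mathfrak S_{2d}$ contains $q^2$ for every $q$ of weight at most $d$. The lower bound follows from Corollary \ref{cor:lower} after identifying $f$ with $f^{(2d)}$.

\emph{Dyadic decomposition.} Let $\mu\in\mathcal M$, and let $\Pi_m$ be the orthogonal projection in $L^2(\mu)$ onto the polynomials of degree less than $m$. Choose $J$ with $2^{J-1}\le d<2^J$, and put $\Delta_j=\Pi_{2^j}-\Pi_{2^{j-1}}$. For $\deg\varphi\le d$,
\begin{equation}\label{eq:bands}
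\int\varphi^2\,d\mu=\Big(\int\varphi\,d\mu\Big)^2+\sum_{j=1}^J\int(\Delta_j\varphi)^2\,d\nu_j,
\end{equation}
where $\nu_j$ is the Gaussian quadrature of $\mu$ with $2^j$ nodes.

By the Christoffel--Darboux formula \cite[Section 3.2]{Sze}, $\Pi_m$ has an integral kernel of the form $(A(t)A'(s)-A'(t)A(s))/(t-s)$, for polynomials $A$ and $A'$ of degrees $m$ and $m-1$. Therefore
\begin{equation}\label{eq:CD}
\Delta_j(t^b)=\sum_{0\le a,a'<2^j}\kappa^{(j)}_{aa'}\,p_{a'+b}\,t^a,
\end{equation}
where the $\kappa^{(j)}_{aa'}$ are fixed quadratic forms in $3\cdot2^j+2\le4\cdot2^j$ parameters. Moreover, $\Delta_j(t^b)=0$ for $b<2^{j-1}$.

For each $j\in[J]$, take a copy of $\Lambda_j$ in its own variables $\theta_{j0},\dots,\theta_{jj}$, and add the parameters of $\kappa^{(j)}$ to the group $\theta_{jj}$. For $0\le b\le d$, define a vector $\xi_b$ of polynomials in $(\theta,p)$ as follows. Its first coordinate is $p_b$. This is followed by one block for each $j\in[J]$, which is zero if $b<2^{j-1}$, and otherwise is $\Lambda_j$ applied to the right side of \eqref{eq:CD}. The following properties hold.
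\begin{enumerate}
\item[(a)] The group $\theta_{ji}$ has at most $8\cdot2^i$ variables. The coordinates of $\xi_b$ have degree at most $6$ in $\theta_{ji}$, and they do not involve it if $b<2^{j-1}$.
\item[(b)] The coordinates of $\xi_b$ have weight at most $3b$ in $p$, since $a'<2^j\le2b$ in each nonzero block.
\item[(c)] For every $\mu\in\mathcal M$ there is a real $\theta$ such that $\langle\xi_a,\xi_b\rangle=p_{a+b}$ at $(\theta,p(\mu))$, for all $0\le a,b\le d$. This follows from \eqref{eq:bands} and Proposition \ref{prop:fft} by polarization.
\end{enumerate}

\emph{The cone.} Let $E$ be the space of polynomials of weight at most $3d$ in $p$ and degree at most $12d/2^j$ in each group $\theta_{ji}$. Let $E'$ be defined by doubling these bounds. Define $K$ as the set of $f\in\bbR[p]$ of weight at most $2d$ that admit an identity
\begin{equation}\label{eq:cert}
f=\sigma+\sum_{a,b=0}^dh_{ab}\,\big(\langle\xi_a,\xi_b\rangle-p_{a+b}\big),\qquad\sigma\in\Sigma E^2,\quad h_{ab}\in E'.
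\end{equation}
By (c), we have $f(p(\mu))=\sigma(\theta,p(\mu))\ge0$ for each $\mu\in\mathcal M$. Hence $K\subseteq\mathfrak P_{2d}$. The same equality shows that $\sigma$ determines $f$ linearly, so $K$ has a lift with one block of order $\dim E$.

For $g\in\mathcal V$, put
\[
\sigma=\Big\|\sum_\beta g_\beta\ \xi_{\beta_1}\otimes\dots\otimes\xi_{\beta_d}\Big\|^2=\sum_{\beta,\beta'}g_\beta\,g_{\beta'}\prod_{l=1}^d\langle\xi_{\beta_l},\xi_{\beta'_l}\rangle .
\]
Since $|\beta|\le d$, at most $2d/2^j$ indices $l$ have $\beta_l\ge2^{j-1}$. By (a) and (b), the coordinates of the vector inside the norm lie in $E$, so $\sigma\in\Sigma E^2$. Replace the factors $\langle\xi_{\beta_l},\xi_{\beta'_l}\rangle$ by $p_{\beta_l+\beta'_l}$ one at a time. At each step, the product of the remaining factors and $g_\beta g_{\beta'}$ lies in $E'$. This gives an identity \eqref{eq:cert} for $f=\mathbb E(g^2)$. By Lemma \ref{lem:limit}, $\mathfrak S_{2d}\subseteq K$.

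\emph{The size.} For $0<\rho<1$ and $y\ge0$, we have $\log(1+y)\le y^\rho/\rho$. So the number of monomials of degree at most $b$ in $a$ variables satisfies
\[
\log\binom{a+b}{a}\le a\log\Big(1+\frac ba\Big)+b\log\Big(1+\frac ab\Big)\le\frac{a^\rho\,b^{1-\rho}}{\rho(1-\rho)}.
\]
For fixed $j$ and $\rho$, the groups $\theta_{j0},\dots,\theta_{jj}$ therefore contribute
\[
O\Big(\sum_{i\le j}2^{i\rho}\,(d/2^j)^{1-\rho}\Big)=O\big(2^{j(2\rho-1)}d^{1-\rho}\big)
\]
to $\log\dim E$. Take $\rho=3/4$ when $2^j\le\sqrt d$, and $\rho=1/4$ otherwise. Using \eqref{eq:count} for the variables $p$, we obtain
\[
\log\dim E=O\Big(\sqrt d+\sum_{2^j\le\sqrt d}2^{j/2}d^{1/4}+\sum_{2^j>\sqrt d}2^{-j/2}d^{3/4}\Big)=O(\sqrt d).
\]

The same estimate holds when all degree and weight bounds are multiplied by a constant. Hence every polynomial arising in the construction of the $\xi_b$ and in \eqref{eq:cert} has $\exp(O(\sqrt d))$ monomials. The $\xi_b$ have $O(d)$ coordinates, and each block is obtained by $O(\log d)$ successive matrix products, so their coefficients are integers with $d^{O(1)}$ bits. Comparing coefficients in \eqref{eq:cert} produces the program in time $\exp(O(\sqrt d))$.
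\end{proof}

\section{The Optimal Total Size for a Fixed Group}\label{sec:group}

Finally, we fix $G$ and let $d$ grow. Put $m_d=\binom{n+d}{n}/|G|$. By Molien's formula, $\dim I^G_{d+c}=(1+o(1))m_d$ for every fixed integer $c$. Let $2^r$ be the largest order of an elementary abelian $2$-subgroup of $G$.

Generators of $\bbR[x]^G$ define a map $\pi$ from $\bbR^n$ to the real zero set $V$ of their relations, and invariants may be viewed as functions on $V$. We use the following theorem of Br\"ocker \cite[Proposition 5.6]{Bro}, in the form given in \cite[Theorem 14]{MRS}.

\begin{theorem}[Br\"ocker]\label{thm:brocker}
There are $w_1,\dots,w_r\in\bbR[x]^G$ such that $\pi(\bbR^n)$ is the union of $\{v\in V\mid w_1(v)>0,\dots,w_r(v)>0\}$ and a set of dimension less than $n$.
\end{theorem}

\begin{theorem}\label{thm:group}
There is a constant $c$, depending only on the matrix group $G$, such that the following hold for all $d\ge c$.
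\begin{enumerate}
\item Some certifying cone for $(G,2d)$ has an $M$-lift of format $m\times m\times2^r$ with $m=\dim I^G_{d+c}$.
\item In every lift of a certifying cone, the blocks of order at least $\dim I^G_{d-c}$ have total order at least $2^r\dim I^G_{d-c}$.
\end{enumerate}
Consequently, for each fixed $a\ge1$, the minimum of $\sum_jn_j^a$ over all lifts of all certifying cones is $(2^r+o(1))\,m_d^a$.
\end{theorem}

\begin{proof}
For (1), consider $(g,g')\mapsto\cR(gg')$ as a bilinear form on $\bbR(x)$ over the field $\bbR(x)^G$. Since $\cR(g^2)\ne0$ for $g\ne0$, it has an orthogonal basis $b_1,\dots,b_{|G|}$, which we may scale to consist of polynomials. Then
\begin{equation}\label{eq:parseval}
\cR(g^2)=\sum_i\frac{\cR(gb_i)^2}{\cR(b_i^2)} .
\end{equation}

The invariants $w_j$ of Theorem \ref{thm:brocker} are positive on a dense subset of $\bbR^n$, because $\pi$ has finite fibers. Put $w_S=\prod_{j\in S}w_j$ for $S\subseteq[r]$. We claim that each $1/\cR(b_i^2)$ is a sum of terms $w_Sq^2$ with $q\in\bbR(x)^G$. If not, Artin--Schreier theory gives an ordering of $\bbR(x)^G$ in which all $w_j$ are positive and $\cR(b_i^2)$ is negative. The Artin--Lang theorem then gives a point of $V$ with the same signs; see \cite[Sections 1.1 and 4.1]{BCR}. That point lies in $\pi(\bbR^n)$, where $\cR(b_i^2)\ge0$, which is a contradiction.

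Let $\delta\in\bbR[x]^G$ be a common denominator of the finitely many $q$. By \eqref{eq:parseval}, for some $c$ independent of $d$, the cone
\[
K=\Big\{f\in I^G_{2d}\ \Big|\ \delta^2f\in\sum_{S\subseteq[r]}w_S\,\Sigma(I^G_{d+c})^2\Big\}
\]
contains $\Sigma^G_{2d}$. Its elements are nonnegative, and it has a lift of the stated format.

For (2), let $A\subseteq G$ be elementary abelian of order $2^r$. Choose orthonormal coordinates in which $A$ is diagonal, and let $\chi_i$ be the character by which $A$ acts on $x_i$. The $\chi_i$ generate the character group of $A$. Every monomial of a $G$-invariant polynomial is $A$-invariant.

The set $\init(I^G_e)$ has $\Theta(e^n)$ elements as $e\to\infty$, so the initial exponents of invariants span $\bbR^n$. Fix $k\in[n]$ and let $J_0=\{n-k+1,\dots,n\}$. Choose invariants $q_1,\dots,q_k$ whose initial exponents $\alpha_1,\dots,\alpha_k$ have linearly independent restrictions to $J_0$. Define
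\[
v_k=\det\big(\langle\nabla q_i,\nabla q_{i'}\rangle\big)_{i,i'\in[k]}=\sum_{|J|=k}d_J^2,\qquad d_J=\det(\partial q_i/\partial x_j)_{i\in[k],\,j\in J}.
\]
This polynomial is SOS, and it is invariant because $G$ is orthogonal.

Let $e_J$ be the indicator vector of $J$, and put $\alpha=\sum_i\alpha_i$. We have $x^{e_J}d_J=\det(x_j\,\partial q_i/\partial x_j)$. Hence every nonzero $d_J$ satisfies $\init(d_J)\ge\alpha-e_J\ge\alpha-e_{J_0}$. Equality holds for $J=J_0$, since the coefficient of $x^\alpha$ in that determinant is $\det(\alpha_{ij})_{i\in[k],\,j\in J_0}\ne0$. Thus $\init(v_k)=2(\alpha-e_{J_0})$, and $A$ acts on $x^{\alpha-e_{J_0}}$ by $\chi_{n-k+1}\cdots\chi_n$.

These $n$ characters generate the character group. Taking products of the $v_k$, we find for each character $\chi$ an invariant SOS polynomial $u_\chi$ with $\init(u_\chi)=2\alpha_\chi$, where $A$ acts on $x^{\alpha_\chi}$ by $\chi$. Enlarge $c$ so that $\deg u_\chi\le2c$ for all $\chi$, and let $W=I^G_{d-c}$. For $\beta\in\init(W)$, the monomial $x^{\alpha_\chi+\beta}$ has character $\chi$. The vectors $\init(u_\chi)+2\beta$ are therefore distinct, and Lemma \ref{lem:lower} gives (2).

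The final statement follows from (1), (2), and Molien's formula.
\end{proof}

When all irreducible representations of $G$ are real, block diagonalization gives $\sum_jn_j^2=(|G|+o(1))m_d^2$. Theorem \ref{thm:group} divides the number of scalar variables by $|G|/2^r$, and no certifying cone does better asymptotically. For a group of odd order, a single slice suffices.

By \cite[Theorem 4.3]{DN}, a faithful real representation admits a real $M$ making all tubal multiplications equivariant exactly when the group is an elementary abelian $2$-group. Theorem \ref{thm:group} shows that these same groups determine the optimal tube length for every finite group.

\begin{example}[The symmetric group $S_3$]
Here $r=1$. Let $\zeta=x_1+\omega x_2+\omega^2x_3$, where $\omega$ is a primitive cube root of unity. Put $\delta=|\zeta|^2$ and $v=\prod_{i<j}(x_i-x_j)$. A real polynomial of degree at most $d$ splits as $g=g_0+g_1+\overline{g_1}$, where $g_0$ is fixed by cyclic shifts and $g_1$ transforms like $\zeta$. Then
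\[
\delta^2\,\cR(g^2)=\cR\big((\delta g_0)^2+2|\zeta^2g_1|^2\big).
\]
The polynomial $\delta g_0$ and the real and imaginary parts of $\zeta^2g_1$ are fixed by cyclic shifts. Each has the form $a+bv$ with $a$ and $b$ symmetric, and $\cR((a+bv)^2)=a^2+v^2b^2$. Hence
\[
\delta^2\,\Sigma^{S_3}_{2d}\subseteq\Sigma(I^{S_3}_{d+2})^2+v^2\,\Sigma(I^{S_3}_{d-1})^2 .
\]
For $d=20$, this gives blocks of orders $458$ and $314$. Block diagonalization gives $588$, $358$, and $237$.
\end{example}

\section{Conclusions and Future Work}\label{sec:conclusion}

We have shown that the multiplicities of irreducible representations do not determine the cost of certifying invariant sums of squares. For symmetric polynomials, the cost can be reduced superpolynomially without weakening the relaxation. For power mean inequalities, it can be made polynomial in the input size. For a fixed group, the optimal total size is governed by the $2$-rank.

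Several questions remain. For finite $n$, the optimal exponent lies between $1/2$ and $3/5$, and we have not determined it. Our cones may be strictly larger than the SOS cones, so the upper bounds leave open the size of lifts of the SOS cones themselves. The constant $c$ in Theorem \ref{thm:group} comes from a nonconstructive argument, and explicit certificates like the one for $S_3$ would be needed to use that theorem in computations.

\end{document}
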